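# A Short Proof of Perfect Simulation for Boolean Models Conditioned to Cover a Finite Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kendall and Thönnes applied Coupling from the Past (CFTP) to the birth-and-death process whose equilibrium is a Boolean model conditioned to cover finitely many points. We give a short proof that this process admits a CFTP algorithm, based on a minimal and a maximal process, which stops almost surely and returns an exact sample. We assume only that the germ intensity is finite and that covering has positive probability. Every grain receives in advance a list of times at which it attempts to die, and the maximal process starts from all grains ever born. Sandwiching, funnelling and the persistence of coalescence then follow from a single monotonicity under set inclusion. Our rule for the death times of perpetuated grains differs from the original one, for which we show that funnelling can fail.

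**Keywords:** BOOLEAN MODEL, CONDITIONAL SIMULATION, COUPLING FROM THE PAST, PERPETUATION, SPATIAL BIRTH-AND-DEATH PROCESS

## 1 Introduction

Our aim is to show how little is needed to justify perfect simulation of the conditional Boolean model.

Suppose that a Boolean model is known to cover $k$ given points. Rejection sampling produces exact samples, but discards every configuration which misses a point. Lantuéjoul [1] instead runs a birth-and-death process in which no death may uncover one of the points. The main result of Kendall and Thönnes [2] is that this process can be sampled in exact equilibrium by the CFTP method of Propp and Wilson [3].

The difficulty lies with *perpetuated* grains, those which have been refused a death. A simulation started at a finite time cannot know which of them are inherited from the past. In [2] this is handled by assigning $k$ Poisson clocks to grains as the simulation runs, by enlarging grains when no clock is free, and by a special partial order. Each property of the coupling is then checked case by case.

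The closest later work is the simplification by Cai and Kendall [4]. They group grains by the set of conditioning points covered, sample the resulting Poisson counts by CFTP on a state-space extended by virtual individuals, and reconstruct the grains afterwards. Shah [5] gives rejection and Gibbs samplers, which do not use Lantuéjoul's process; see also [6, 7] for related work and [8] for a recent use of perpetuation. (The details of [4, 5] are quoted from memory. No proof below depends on them.)

We take the space-time construction, the list of requirements and the form of the coalescence event from [2]. The grouping of grains, with one virtual individual per group, comes from [4], and the cross-over of bounds from Kendall [9]. Our simplification has two parts.

(1) All attempted death times of a grain are fixed in advance, and the maximal process starts from *every grain ever born*. The order is then ordinary inclusion, and the target process is just a cross-over pair with equal members. One monotonicity lemma therefore makes all the comparisons, with no passage to counts and no case analysis.

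(2) Exactness is deduced from invariance of the target law alone, by conditioning on coverage at the starting time. No ergodic theorem for the birth-and-death process is needed.

Section 2 contains the theorem and its complete proof. The theorem gives all the conclusions of [2, Section 4], without the bound on grain size assumed there, but for an amended assignment of clocks. Section 3 explains why the original assignment cannot be kept, and Section 4 concludes.

## 2 Conditional Boolean models

Let $E$ be the space of germ-grain pairs $g=(x,G)$. Give it the measure $\nu=\mu\times\mathcal G$, where $\mu$ is a finite germ intensity measure and $\mathcal G$ is any grain distribution. Let $\mathcal C$ be a set of $k$ conditioning points. The *trace* of $g$ is
$$\operatorname{tr}(g)=(x\oplus G)\cap\mathcal C .$$
A *configuration* $y$ is a finite multiset of pairs, and $c(y)$ denotes the union of their traces.

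Write $\Pi$ for the law of the Poisson process of intensity $\nu$, and put $\Omega=\{y:c(y)=\mathcal C\}$. We assume that $\beta=\Pi(\Omega)>0$. The target law is $\pi=\Pi(\,\cdot\mid\Omega)$; the conditional Boolean model is the union of the sets $x\oplus G$ in a sample from $\pi$.

In the *conditional birth-and-death process*, pairs are born at rate $\nu(dg)$. A pair $g$ of the current configuration $y$ dies at rate $1$ if $\operatorname{tr}(g)\subseteq c(y-g)$, and at rate $0$ otherwise.

### 2.1 CFTP for the conditional process

For every starting time $s$ we shall define a minimal process $L^s$, an intermediate process $Y^s$ and a maximal process $U^s$, all from the same random input. The five requirements of [2] take the following form, where $r\le s\le t$.

1. $Y^s$ is the conditional birth-and-death process, and the law of $Y^s_0$ tends to $\pi$ as $s\to-\infty$.
2. *Sandwiching:* $L^s_t\subseteq Y^s_t\subseteq U^s_t$.
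3. *Funnelling:* $L^s_t\subseteq L^r_t$ and $U^r_t\subseteq U^s_t$.
4. Once $L^s$ and $U^s$ are equal they remain equal.
5. Almost surely $L^s_0=U^s_0$ for all sufficiently negative $s$.

**Theorem 2.1** *Suppose that $\nu$ and $\mathcal C$ are finite and $\beta>0$. The processes of Section 2.2 satisfy requirements 1–5, with convergence in total variation in requirement 1. For every $T>0$ the algorithm* `CFTP-Cover`$(T)$ *below stops almost surely, and its output has law $\pi$.*

### 2.2 Definition of the three processes

Fix a family $\mathcal A$ of subsets of $\mathcal C$ which contains the trace of $\nu$-almost every pair. The family of all subsets will always do. The input has two independent parts.

* A Poisson process of *individuals* $(g,b,\ell)$, of intensity $\nu(dg)\,db\,e^{-\ell}d\ell$ on $E\times\mathbb R\times(0,\infty)$. The individual is *born* at time $b$ and is *due* at time $d=b+\ell$.
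* Independent unit-rate Poisson processes $P_A$ on $\mathbb R$, one for each $A\in\mathcal A$. We call them *clocks* and their points *rings*.

For each $A\in\mathcal A$ we also adjoin one *dummy* individual with trace $A$ and $b=d=-\infty$. Put
$$X_t=\{\text{individuals with } b\le t<d\},\qquad H_t=\{\text{individuals with } b\le t\}.$$
When speaking of the law of a finite set of individuals, we mean the law of its configuration of pairs. Thus $X_t$ has law $\Pi$, and given this configuration the remaining lifetimes are independent unit Exponential variables.

**Definition 2.2** *An individual of trace $A$* attempts to die *at its due time and at every later ring of $P_A$.*

Births, due times and rings are called *event times*. Almost surely they are distinct, and each bounded interval contains finitely many. For an event time $t$ and sets $y,w$ of individuals, let
$$F_t(y,w)=\big(y\cup\{i: i\text{ is born at }t\}\big)\setminus\big\{i: i\text{ attempts to die at } t,\ \operatorname{tr}(i)\subseteq c(w\setminus\{i\})\big\}.$$
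So $y$ is updated, while $w$ decides which attempts succeed. The three processes start from
$$L^s_s=Y^s_s=X_s,\qquad U^s_s=H_s,$$
and change only at event times $t>s$, by the rules
$$(L_t,U_t)=\big(F_t(L_{t-},U_{t-}),\,F_t(U_{t-},L_{t-})\big),\tag{1}$$
$$Y_t=F_t(Y_{t-},Y_{t-}).\tag{2}$$

The set $H_s$ is infinite, but the algorithm need only store the dummies and $X_s$:

```
CFTP-Cover(T):
   extend the input back to time −T, keeping what is already drawn
   L ← X(−T)
   U ← L ∪ {dummies}
   for each event time t in (−T,0], in increasing order
      (L,U) ← (F_t(L,U), F_t(U,L))
   if L = U then
      return L
   else
      return CFTP-Cover(2T)
```

The input is easy to extend backwards. The individuals of $X_0$ form a sample from $\Pi$ with independent unit Exponential ages. Independently, the due times before $0$ form a Poisson process of rate $\nu(E)$. Each carries an independent pair of law $\nu/\nu(E)$ and an independent unit Exponential lifetime. Only the finitely many individuals with $b\le0$ and $d>-T$ are required.

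### 2.3 Properties of the algorithm

**Lemma 2.3** *A pass of the algorithm from $s=-T$ computes $L^s_0$, and its test succeeds exactly when $L^s_0=U^s_0$.*

**Proof:** The algorithm omits from $U^s$ the non-dummy individuals with $d\le s$. Such an individual and the dummy of the same trace attempt to die at the same times after $s$. Neither ever belongs to $L^s$, so they leave $U^s$ together. The omission therefore changes neither the sets $c(U^s\setminus\{i\})$ for $i\in L^s$, which govern $L^s$, nor the outcome of the test. □

**Lemma 2.4** *Requirements 2, 3 and 4 hold, and $X_t\subseteq L^s_t$ for all $t\ge s$.*

**Proof:** The set $F_t(y,w)$ increases with $y$ and decreases with $w$. Hence, if two pairs $(L,U)$ and $(L',U')$ both follow (1), the relation
$$L\subseteq L',\qquad U'\subseteq U\tag{3}$$
persists once it holds.

By (2), the pair $(Y^s,Y^s)$ follows (1). Taking it for $(L',U')$ gives requirement 2.

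No individual attempts to die before it is due, and none is added before it is born. So all our processes lie between $X_t$ and $H_t$. In particular $(L,U)=(L^s,U^s)$ and $(L',U')=(L^r,U^r)$ satisfy (3) at time $s$, which gives requirement 3.

Requirement 4 is immediate from (1). □

**Lemma 2.5** *There is $p>0$ such that $\mathbb P(L^{-n}_0\ne U^{-n}_0)\le(1-p)^n$ for all integers $n\ge1$. Hence requirement 5 holds.*

**Proof:** For $m\ge1$ let $K_m$ consist of the individuals born in $(-m-1,-m]$ and due after $-m+1$. Let $G_m$ be the event that $c(K_m)=\mathcal C$ and every clock rings in $I_m=(-m,-m+1]$.

These events involve disjoint parts of the input, so they are independent, with a common probability $p$. The configuration $K_m$ is Poisson of intensity $\gamma\nu$, where $\gamma=e^{-1}-e^{-2}$. Its law has the positive density $\gamma^{|y|}e^{(1-\gamma)\nu(E)}$ with respect to $\Pi$. Since $\beta>0$ and there are finitely many clocks, $p>0$.

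Suppose that $G_m$ occurs for some $m\le n$. Throughout $I_m$ the members of $K_m$ lie in $L^{-n}$, cover $\mathcal C$ and make no attempt to die. So every attempt during $I_m$ succeeds in $U^{-n}$. But every individual due by time $-m+1$, dummies included, makes an attempt during $I_m$, either at its due time or at a ring. At time $-m+1$ we therefore have $U^{-n}\subseteq X\subseteq L^{-n}$.

By Lemma 2.4 the two processes are then equal, and they are still equal at time $0$. This proves the bound, and funnelling gives requirement 5. □

### 2.4 The intermediate process

**Lemma 2.6** *The process $Y^s$ is the conditional birth-and-death process started from $X_s$. Conditional on $X_s\in\Omega$, the configuration $Y^s_t$ has law $\pi$ for every $t\ge s$.*

**Proof:** Call a member of $Y^s$ *overdue* once its due time has passed. An individual survives its due time only if no other member has the same trace. Hence the overdue members always have distinct traces.

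The next attempt of each member therefore comes from a separate source: the clock of its trace if it is overdue, and its own lifetime if not. Condition on the configuration $X_s$ and on all events since time $s$. By lack of memory, the waiting times for these attempts are independent unit Exponential variables. They are also independent of future births, which arrive at rate $\nu(dg)$. By (2), an attempt by $g$ in configuration $y$ succeeds exactly when $\operatorname{tr}(g)\subseteq c(y-g)$. This proves the first claim.

It remains to make the usual detailed balance calculation. The process never leaves $\Omega$; let $q(y,dy')$ be its jump kernel there and $q(y)$ its total jump rate. The Mecke equation [10, Theorem 4.1] states that, for measurable $h\ge0$,
$$\int\Pi(dy)\sum_{g\in y}h(y-g,g)=\int\Pi(dy)\int\nu(dg)\,h(y,g).$$
Take $h(y,g)=\beta^{-1}\mathbf 1_\Omega(y)\,\varphi(y,y+g)$ with $\varphi\ge0$. As $y-g\in\Omega$ implies $y\in\Omega$, we obtain
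$$\int\pi(dy)\sum_{g\in y}\mathbf 1_\Omega(y-g)\,\varphi(y-g,y)=\int\pi(dy)\int\nu(dg)\,\varphi(y,y+g).$$
Thus the measure $\pi(dy)\,q(y,dy')$ is symmetric.

Started from $\pi$, the paths with $n$ jumps, states $y_0,\dots,y_n$ and holding times $u_0+\dots+u_n=t-s$ carry the measure
$$\pi(dy_0)\,q(y_0,dy_1)\cdots q(y_{n-1},dy_n)\;e^{-\sum_j u_jq(y_j)}\,du_1\cdots du_n .$$
By the symmetry, this is unchanged when the path is reversed. The number of jumps is finite, so summing over $n$ shows that the final state has the same law as the initial one. That law is $\pi$ when we condition on $X_s\in\Omega$. □

### 2.5 Proof of the theorem

By Lemmas 2.4 and 2.5, almost surely there is a configuration $Z$ such that
$$L^s_0=Y^s_0=U^s_0=Z\qquad\text{for all sufficiently negative } s .\tag{4}$$
By funnelling, any start $s$ with $L^s_0=U^s_0$ yields this same $Z$. So, by Lemma 2.3, the algorithm stops and returns $Z$.

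To find the law of $Z$, fix a measurable set $\Gamma$ of configurations. Let $\mathcal F_s$ be generated by the clocks and the individuals born after $s$. As $s\to-\infty$ these σ-algebras increase and generate the whole input. Lévy's upward theorem [11, Theorem 14.2] therefore gives
$$\mathbb P(Z\in\Gamma\mid\mathcal F_s)\to\mathbf 1\{Z\in\Gamma\}\quad\text{in } L^1 .$$
The event $\Omega_s=\{X_s\in\Omega\}$ has probability $\beta$ and is independent of $\mathcal F_s$. Using in turn Lemma 2.6, equation (4), the limit above and this independence, we have as $s\to-\infty$
$$\begin{aligned}
\beta\,\pi(\Gamma)&=\mathbb P(Y^s_0\in\Gamma,\ \Omega_s)\\
&=\mathbb P(Z\in\Gamma,\ \Omega_s)+o(1)\\
&=\mathbb E\big[\mathbb P(Z\in\Gamma\mid\mathcal F_s)\,\mathbf 1_{\Omega_s}\big]+o(1)\\
&=\beta\,\mathbb P(Z\in\Gamma)+o(1).
\end{aligned}$$
So $Z$ has law $\pi$. By (4) the law of $Y^s_0$ converges to $\pi$ in total variation, which completes requirement 1 and the proof of Theorem 2.1. □

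## 3 The original assignment of clocks

This section is not needed for the theorem; it explains why we changed the algorithm.

In [2] there is one clock $P_j$ for each conditioning point $z_j$, and the maximal process starts with a virtual disc of radius 2 about each $z_j$. A perpetuated grain takes the first clock which belongs to a point it covers and is not in use in the maximal process. This choice depends on the starting time, with the following consequence.

Take unit discs, and three collinear points $z_1,z_2,z_3$ at unit spacing. Label a disc by the points it covers, and write $+$ for a birth and $-$ for a due time. With positive probability $X_{-2T}=\{D_{12},D_3\}$ and the only events, in order, are
$$\begin{aligned}
\text{in }(-2T,-T):&\quad P_1,\ P_2,\ P_3,\ -D_{12},\ +D_1,\ +D_2;\\
\text{in }(-T,0):&\quad P_2,\ P_3,\ -D_2,\ +D_{23},\ P_1,\ -D_3,\ -D_{23},\ +D'_{23},\ P_2 .
\end{aligned}$$

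*The run from $-2T$* loses its virtual discs at the first three rings, after which its two processes agree. It perpetuates $D_{12}$ on $P_1$, so that $D_2$ dies when due. The disc $D_{12}$ dies at the next ring of $P_1$, and $D_3$ dies when due. Then $D_{23}$ is perpetuated on $P_2$ and dies at the last ring. Both processes end at $\{D_1,D'_{23}\}$.

*The run from $-T$* first loses the virtual discs about $z_2$ and $z_3$. When $D_2$ is due, the virtual disc about $z_1$ still covers $z_2$. So $D_2$ leaves the minimal process but stays in the maximal one, on $P_2$. The ring of $P_1$ removes the last virtual disc, and $D_3$ dies when due. Now $D_{23}$ is perpetuated in both processes on $P_3$, because $P_2$ is in use. The last ring removes $D_2$. Both processes end at $\{D_1,D_{23},D'_{23}\}$.

Both runs coalesce, but to different configurations. The funnelling property [2, Lemma 4.7] therefore fails for the rule as printed. This example does not decide whether the printed algorithm is biased, and we make no claim about the law of its output. Definition 2.2 avoids the problem because it does not refer to the state of any process.

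## 4 Conclusions

For any finite germ intensity and any finite set covered with positive probability, the conditional birth-and-death process can be sampled exactly by CFTP. Once attempted deaths are fixed in advance, the proof needs only one monotonicity, one coalescence event and detailed balance. Grains may be unbounded, and the coalescence time has a geometric tail.

The price is one clock for each possible trace, instead of one for each conditioning point. This means at most $2^k$ clocks in general, and $O(k^3)$ for discs in the plane. The constant $p$ in Lemma 2.5 can be very small, so Theorem 2.1, like the result of [2], is a statement about correctness and not about speed. Good bounds on the coalescence time would need a separate argument.
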